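# KEEPING DIRECTION WHILE HIDING A TURN: A SQUARE-ROOT LAW ON THE QUATERNION SPHERE

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing one turn of a vehicle swings the whole remainder of its path. We determine the rate at which directional fidelity is lost when every turn is protected by differential privacy (DP). For $T$ attitudes on the quaternion sphere, the best mean resultant length under $(\varepsilon,\delta)$-DP with $\delta\le T^{-3/2}$ is $T^{-1/2+o(1)}$ for every constant $\varepsilon>0$. For growing budgets, this law holds if and only if $\varepsilon=o(\log T)$. The upper bound covers all mechanisms and extends to headings and running parities. Under concentrated DP, independent von Mises–Fisher noise is therefore optimal up to $T^{o(1)}$, although a new correlated mechanism beats it by a factor $e^{\Omega(\sqrt{\log T})}$. A single Rényi order $\alpha\ge2$ gives a different law: at angular sensitivity $\theta$, the decay exponent is $\Theta(\min\{1,\alpha\theta\})$, is strictly below $1/2$, and does not depend on the budget.

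## 1 Introduction

Direction-Aware Differential Privacy (DDP; Anonymous, 2027) publishes a trajectory by perturbing its headings and attitudes on the sphere. It measures directional fidelity by the mean resultant length (MRL). Its heading error does not grow with the horizon $T$, because it protects the displacement of one waypoint, which affects only two headings.

Under that adjacency, the two paths rejoin immediately. An operator may instead want to conceal a steering decision. Altering one turn rotates everything after it, and moves later positions in proportion to their distance from the turning axis. This adjacency involves no unit of length, so it suits the scale-invariant guarantee that DDP seeks. It also calls for correlated noise, which Anonymous (2027, Remark 15) notes has no direct counterpart on the sphere. We ask:

> *If every turn of a long trajectory must stay hidden, how much of its direction can still be published?*

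For real-valued running sums, correlated noise reduces the error from polynomial to polylogarithmic. On the sphere, we show that at a fixed pure or concentrated DP budget it eventually buys only a factor $T^{o(1)}$. We make four contributions:

1. **We prove a square-root law.** Every mechanism with $\varepsilon=o(\log T)$ and $\delta\le T^{-3/2}$ has MRL at most $T^{-1/2+o(1)}$ (Theorem 2).
2. **We give a matching mechanism.** An aligned tree of von Mises–Fisher (vMF) draws attains this exponent, and beats it once $\varepsilon=\Omega(\log T)$ (Theorem 1, Corollary 3).
3. **We find the law for a single Rényi order.** For the privacy definition used by DDP, we determine the decay exponent up to absolute constants (Theorem 4).
4. **We extend the bound.** It holds for headings, attitudes modulo sign, bounded turn rates, and continual counting modulo 2 (Proposition 5).

## 2 Related Work

**Directional DP.** Weggenmann & Kerschbaum (2021) introduced vMF mechanisms. Anonymous (2027) applies them to trajectories and computes their Rényi divergence. Our adjacency differs from theirs, so our bounds do not contradict their guarantees.

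**Continual counting.** Attitudes are running products of turns. For running sums, tree and matrix mechanisms have polylogarithmic error (Dwork et al., 2010; Chan et al., 2011; Henzinger et al., 2023). The closest work is the tight error lower bounds of Bairaktari et al. (2026) and Harrison & Leeman (2026). Those results concern additive error on the line. They do not quantify the correlation that remains on a compact space, where the error saturates.

We use their strategy of locating the changed input by descending a tree, which goes back to Ghazi et al. (2023). Lemma 8 adapts Harrison and Leeman's probes, which skip the block containing the change, and their variance potential. The exponent $1/2$ requires a different decoder (Lemma 6), which works when the correlation is polynomially small and unevenly spread over time.

**Bases and pivot moves.** Under pure DP, the parallelogram argument behind the $\ell_p$ estimates for basic sequences (Gurarii & Gurarii, 1971; James, 1972) gives decay $T^{-c}$, with $c$ exponentially small in $\varepsilon/\theta$. Our decoder uses a truncated form of that step. Rotating a suffix of a path is the pivot move of polymer simulation (Madras & Sokal, 1988).

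## 3 Preliminaries

### 3.1 Differential privacy

A mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(q)\in B]\le e^\varepsilon\Pr[\mathcal M(q')\in B]+\delta$ for all adjacent $q,q'$ and all events $B$. It is $(\alpha,\varepsilon)$-Rényi DP (RDP) if $D_\alpha(\mathcal M(q)\|\mathcal M(q'))\le\varepsilon$. It is $\rho$-zero-concentrated DP (zCDP) if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$.

We use the additivity of $D_\alpha$ on products and three standard facts (Dwork & Roth, 2014; Bun & Steinke, 2016; Mironov, 2017).

- **(P1)** Under $(\varepsilon,\delta)$-DP, inputs at most $k$ adjacent steps apart satisfy $\Pr[\mathcal M(q)\in B]\le e^{k\varepsilon}(\Pr[\mathcal M(q')\in B]+k\delta)$.
- **(P2)** Two densities with ratio in $[e^{-\varepsilon},e^\varepsilon]$ have $D_\alpha\le\alpha\varepsilon^2/2$.
- **(P3)** $(\alpha,\varepsilon)$-RDP implies $(\varepsilon+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

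### 3.2 The quaternion sphere and turn adjacency

A trajectory is $q\in(\mathbb S^3)^T$, with $T\ge2$. Its *turns* are $q_{t-1}^{-1}q_t$, where $q_0=1$. Two trajectories are *adjacent* if their turns agree except for one, which moves by geodesic distance at most $\theta\in(0,1]$. Equivalently, for some $i$ and some $a\in\mathbb S^3$ within $\theta$ of $1$,
$$q'_t=q_t\quad(t<i),\qquad q'_t=aq_t\quad(t\ge i).$$

A mechanism outputs $y\in(\mathbb S^3)^T$ and may read the entire input first. Its fidelity is the worst-case expected MRL,
$$R(\mathcal M)=\inf_q\ \mathbb E\,\frac1T\sum_{t=1}^T\langle q_t,y_t\rangle .$$

The law $\mathrm{vMF}(\mu,\kappa)$ has density $e^{\kappa\langle\mu,u\rangle}/Z(\kappa)$ with respect to the uniform probability measure. Its mean is $A(\kappa)\mu$, where $A=(\ln Z)'$.

### 3.3 Notation

$R^*$: supremum of $R$ under the stated privacy constraint; $L=\lceil\log_2T\rceil$; $J^-,J^+$: left and right halves of a dyadic interval $J$; $S(J)$: sum of a sequence over $J$; $\hat v=v/|v|$, with $\hat0=0$. Constants $c,C>0$ are absolute unless stated otherwise.

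## 4 Method: The Aligned vMF Tree

There are two natural $\rho$-zCDP baselines.

- **Independent noise.** Perturbing each attitude with concentration $\sqrt{\rho/(2T)}$ gives $R=\Theta(T^{-1/2})$ at fixed $\rho$, by (P2) and Lemma 9.
- **The ordinary tree.** Perturbing dyadic products of turns gives $R\ge1-3\theta^2(L+1)^2/(4\rho)$ (Lemma 10). This is far better at short horizons, but the bound is vacuous at long ones.

Our mechanism starts from uniform noise and weakly aligns the resultants of neighboring blocks at every scale.

**Algorithm 1** Aligned vMF tree

**Input:** horizon $T$, concentrations $\kappa_0,\kappa\in[0,1/8]$

1. Draw $n_1,\dots,n_{2^L}$ independently and uniformly from $\mathbb S^3$.
2. For each dyadic $J$ with $|J|\ge2$, from the bottom up, draw $u\sim\mathrm{vMF}(\hat S(J^-),\kappa)$. Right-multiply every $n_t$ with $t\in J^+$ by $\hat S(J^+)^{-1}u$.
3. Draw $u\sim\mathrm{vMF}(1,\kappa_0)$. Right-multiply every $n_t$ by $\hat S([2^L])^{-1}u$.
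4. On receiving $q_t$, **release** $y_t=n_t^{-1}q_t$.

The noise does not depend on the data, so each attitude is released on arrival.

## 5 Privacy Analysis

### 5.1 Guarantees of the aligned tree

**Theorem 1 (Privacy and fidelity).** *Algorithm 1 is $(2\kappa_0+2L\kappa,0)$-DP and $(2\kappa_0^2+2L\kappa^2)$-zCDP, and*
$$R\ge\frac{\kappa_0}{21}\,T^{-1/2}e^{\kappa L/80}.$$

*Proof sketch.* A changed turn affects one density factor per level. Each level multiplies the mean squared resultant by $2+\Omega(\kappa)$. See Appendix A.1. □

### 5.2 The square-root law

**Theorem 2 (Bound for all mechanisms).** *Let $k=\lceil\pi/\theta\rceil$ and $\eta=(1+k\varepsilon)/\ln T$. Every $(\varepsilon,\delta)$-DP mechanism satisfies*
$$R\le T^{-1/2+C\sqrt{\eta\ln(2+1/\eta)}}+2kT\delta. \tag{1}$$

*Proof sketch.* For a uniform input, regard the numbers $\langle q_t,y_t\rangle$ as the steps of a walk. Privacy limits how much reflecting a suffix can change its law. If a walk travels much farther than $\sqrt T$, neighboring blocks must reinforce each other at many scales. A reflection turns that reinforcement into cancellation, which helps a decoder find where it happened. The decoder plans its search from a privatized summary of the walk, so the reflection barely disturbs the plan. See Appendix A.2. □

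**Corollary 3 (Budget threshold).** *Fix $\theta$.*

*(a) Let $\delta\le T^{-3/2}$, and let $\varepsilon=\varepsilon(T)$ be bounded away from zero. Then $R^*=T^{-1/2+o(1)}$ if and only if $\varepsilon=o(\log T)$.*

*(b) Under $\rho$-zCDP with fixed $\rho>0$,*
$$e^{\Omega(\sqrt{\log T})}\le\sqrt T\,R^*\le e^{O((\log T)^{3/4}\sqrt{\log\log T})}.$$

*Proof.* (a) Theorem 1 with $\kappa=0$ gives $R^*=\Omega(T^{-1/2})$, and (1) matches this exponent when $\varepsilon=o(\log T)$. Otherwise, $\kappa=\kappa_0=\min\{1/8,\varepsilon/(2L+2)\}$ is bounded away from zero along a subsequence. There Theorem 1 gives $R^*\ge T^{-1/2+\Omega(1)}$.

(b) For the lower bound, take $\kappa_0=\min\{1/8,\sqrt\rho/2\}$ and $\kappa=\kappa_0/\sqrt L$. For the upper bound, apply (P3) with $\delta=T^{-2}$ and then (1). □

### 5.3 A single Rényi order

**Theorem 4 (Rényi decay exponent).** *Fix $\alpha\ge2$, $\varepsilon>0$ and $\theta$. Under $(\alpha,\varepsilon)$-RDP, let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $-\ln R^*/\ln T$ as $T\to\infty$. Neither depends on $\varepsilon$, and*
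$$c\min\{1,\alpha\theta\}\le\gamma_-\le\gamma_+\le\min\Big\{4\alpha\theta,\ \frac12-\frac c{\alpha^2}\Big\},
\qquad
\gamma_-\ge\frac12-C\sqrt{\frac{\ln(2+\alpha\theta)}{\alpha\theta}}.$$

*Proof sketch.* A single order allows a mechanism to spend a budget of order $\log T$ with polynomially small probability. In the other direction, a five-way tree test gains a factor $1+\Omega(\min\{1,\alpha\theta\})$ per level. See Appendix A.3. □

These constructions owe their better exponent to rare, weakly private releases. Expected MRL at one Rényi order can therefore reward a mechanism whose output is almost always pure noise.

## 6 Extensions

**Proposition 5 (Other trajectory models).** *For fixed $\theta$, $\varepsilon=o(\log T)$ and $\delta\le T^{-3/2}$, the bound $R\le T^{-1/2+o(1)}$ also holds for:*

- *(a) headings on $\mathbb S^1$ or $\mathbb S^2$, where adjacency rotates a suffix by at most $\theta$;*
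- *(b) attitudes modulo sign, with the score $(4\langle q_t,y_t\rangle^2-1)/3$;*
- *(c) running parities $q_t=g_1\cdots g_t$ of bits $g_t\in\{\pm1\}$, where adjacency changes one bit;*
- *(d) mechanisms defined only on trajectories whose turns lie within a fixed distance $\omega\in(0,1]$ of $1$.*

The proof is in Appendix A.4. By (c), a private algorithm reports the running parity correctly at an expected fraction of at most $\frac12+T^{-1/2+o(1)}$ of the times, on some input. This is tight. Multiplying the parities by signs $n\in\{\pm1\}^T$ drawn with probability $2^{-T}(1+\tanh(\varepsilon/2)\operatorname{sign}\sum_tn_t)$ is $(\varepsilon,0)$-DP and gives $R=\Theta(\tanh(\varepsilon/2)/\sqrt T)$.

## 7 Conclusion

When each turn is hidden, the optimal directional fidelity decays as $T^{-1/2+o(1)}$, and a better exponent requires a budget of order $\log T$. The result is asymptotic: the constant in (1) is large, and we make no empirical claims. The exact subpolynomial factor, the exact Rényi exponent, and the range $T^{-3/2}<\delta<T^{-1/2}$ remain open.

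## A Appendix

### A.1 Proof of Theorem 1

**Density.** Put $\phi_\kappa(v,w)=e^{\kappa\langle\hat v,\hat w\rangle}/Z(\kappa)$. Before a merge, the two halves are independent, and by induction each law is invariant under right multiplication. Hence $\hat S(J^+)$ is uniform and independent of the shape $(n_t\hat S(J^+)^{-1})_{t\in J^+}$. Resampling this direction multiplies the joint density by $\phi_\kappa(S(J^-),S(J^+))$. So the density of a block just after its merge, and the final density, are
$$f_J=\prod_{K\subseteq J}\phi_\kappa(S(K^-),S(K^+)),\qquad f=\phi_{\kappa_0}(S([2^L]),1)\,f_{[2^L]},$$
where $K$ ranges over dyadic intervals with $|K|\ge2$. All resultants are nonzero almost surely.

**Privacy.** Pad the input with identity turns to length $2^L$. The output density at $y$ is $f(n)$, where $n_t=q_ty_t^{-1}$. For an adjacent input it is $f(Pn)$, where $P$ left-multiplies the entries $t\ge i$ by $a$. Factors whose interval does not contain $i$ are unchanged. The other $L$ merge factors each change by a ratio of at most $e^{2\kappa}$, and the final factor by at most $e^{2\kappa_0}$. This proves pure DP.

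For zCDP, let $\{i\}=J_0\subset\dots\subset J_L$ be the dyadic intervals containing $i$, and put
$$I_l=\int f_{J_l}(Pn)^\alpha f_{J_l}(n)^{1-\alpha}\,dn .$$
Then $I_0=1$. On the sibling $K$ of $J_l$ we have $f_K(Pn)=f_K(n)$. In $I_{l+1}$, right-multiply the entries in $K$ by $g$ and average over uniform $g\in\mathbb S^3$. Only the merge factor of $J_{l+1}$ depends on $g$. Its two versions are vMF densities in $g$ with concentration $\kappa$, so (P2) gives
$$I_{l+1}\le e^{2\alpha(\alpha-1)\kappa^2}I_l .$$
Right-multiplying all entries handles the final factor in the same way. Thus $D_\alpha\le2\alpha(\kappa_0^2+L\kappa^2)$.

**Fidelity.** At a merge, $|S(J)|^2=U^2+V^2+2UVw$. Here $U,V$ are the i.i.d. lengths of the two resultants, and $w\in[-1,1]$ is independent of them with mean $A=A(\kappa)\in[\kappa/6,1/8]$ (Lemma 9). Let $M_p=\mathbb EU^p$, and use primes for the next level. Then
$$M_2'=2M_2+2AM_1^2,\qquad M_4'\le2M_4+8AM_3M_1+6M_2^2\le3M_4+6M_2^2 .$$
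By induction, $M_4\le6M_2^2$ at every level. Hölder's inequality gives $M_1^2\ge M_2^3/M_4\ge M_2/6$, so $M_2'\ge2(1+\kappa/36)M_2$.

Tree automorphisms preserve $f$, so every $n_t$ has the same mean. Since $\langle q_t,y_t\rangle=\operatorname{Re}n_t$,
$$R=\frac{A(\kappa_0)\,\mathbb E|S([2^L])|}{2^L}\ge\frac{\kappa_0}{6\sqrt6}\,2^{-L/2}(1+\kappa/36)^{L/2}.$$
Finally use $2^L<2T$ and $\ln(1+\kappa/36)\ge\kappa/40$. □

### A.2 Proof of Theorem 2

For $x\in[-1,1]^n$, let $P_ix$ negate the entries $t\ge i$. Let $N_r(x,J)$ be the largest number of disjoint subintervals $K\subseteq J$ with $|S(K)|\ge r$. We use two facts.

- **(F1)** Applying $P_i$ changes $N_r(x,J)$ by at most one, and leaves it unchanged if $i\notin J$. Indeed, $|S(K)|$ can change only if $i\in K$.
- **(F2)** If $r\ge1$, every subinterval $K\subseteq J$ has $|S(K)|\le2r(N_r(x,J)+1)$. To see this, cut $K$ each time the sum since the previous cut reaches absolute value $r$.

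A *locator* is a measurable function $\Phi(x,i)\ge0$ with $\sum_i\Phi(x,i)\le1$ for every $x$. It represents a randomized guess of where a reflection occurred. Its *gain* at $x$ is $\sum_i\Phi(P_ix,i)$. Uniform guessing has gain $1$.

**Lemma 6 (Fast walks reveal reflections).** *Let $m$ be an integer exceeding a sufficiently large absolute constant $m_0$. Set*
$$\beta=\frac{\ln m}{8m},\qquad N=m^9,\qquad r_s(n)=\sqrt{2^m\,m^{21s}\,n}.$$
*For all integers $h,s\ge0$, there is a locator $\Phi_{h,s}$ on length $n=2^h$ with gain at least $e^{\beta(s-2h/m)}$ at every $x$ satisfying $N_{r_s(n)}(x,[n])\ge N$.*

*Proof.* We induct on $s$. For $s=0$, guess uniformly. Let $s\ge1$. If $h<m$, then $r_s(n)>n$ and no $x$ qualifies, so assume $h\ge m$. Write
$$r=r_s(n),\quad r_J=r_{s-1}(|J|),\quad b=\frac r{4m},\quad u=8\beta,\quad\psi(v)=\min\{v^2/b^2,1\}.$$
For $0\le d\le m$, let $\mathcal D_d$ consist of the dyadic intervals of length $n/2^d$.

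**Step 1: a stable summary.** Consider the statistics
$$N_{r_J}(x,J)\quad(J\in\mathcal D_0\cup\dots\cup\mathcal D_m),\qquad W_d=\sum_{J\in\mathcal D_d}\psi(S(J))\quad(0\le d\le m).$$
There are at most $2^{m+2}$ of them, and a reflection changes their vector by at most $2(m+1)$ in $\ell_1$. Add independent Laplace noise of scale $m^3$, obtaining $z$ with density $p(z\mid x)$. For all $z$ and $i$,
$$p(z\mid P_ix)\ge e^{-2(m+1)/m^3}p(z\mid x).$$
Call $z$ *accurate for $x$* if every entry is within $m^4$ of its true value. Under $p(\cdot\mid x)$, this has probability at least $1-2^{m+2}e^{-m}$.

We will construct a locator $\Phi^z$ from $z$ alone and set
$$\Phi_{h,s}(y,i)=\int p(z\mid y)\,\Phi^z(y,i)\,dz .$$
For large $m$, we have $e^{-2(m+1)/m^3}(1-2^{m+2}e^{-m})\ge e^{-\beta}$. It therefore suffices to prove that
$$\text{the gain of }\Phi^z\text{ at }x\text{ is at least }e^{\beta(s+1-2h/m)} \tag{2}$$
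whenever $x$ qualifies and $z$ is accurate for $x$. Fix such a pair.

Call $J$ *marked* if its noisy count is at least $2N$. If $J$ is marked, the induction hypothesis applies to $x|_J$. If $J$ is unmarked, (F2) gives
$$|S(K)|\le6Nr_J\quad\text{for every subinterval }K\subseteq J. \tag{3}$$

If some $J\in\mathcal D_m$ is marked, let $\Phi^z$ run $\Phi_{h-m,s-1}$ on the first such interval. Its gain is at least $e^{\beta(s-1-2(h-m)/m)}$, which is (2). From now on, assume that no member of $\mathcal D_m$ is marked.

**Step 2: a scale with reinforcement.** Put $e_J=100Nr_J/b$. At every depth $d$,
$$\sum_{J\in\mathcal D_d}e_J^2=\frac{160000}m\le1. \tag{4}$$
By (3) and (4), $W_m\le1$, and every subinterval of a member of $\mathcal D_m$ has $|S|\le b\le r/4$.

There are $N$ disjoint intervals with $|S|\ge r$. Each splits into at most two such subintervals and at most $2m$ dyadic intervals of depth at most $m$. One of these dyadic intervals must have $|S|\ge b$. Hence some $W_d$ is at least $N/(m+1)$, and its noisy value $\widetilde W_d$ is at least $m^7$.

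It follows that some $d<m$ satisfies
$$\widetilde W_d\ge m^6,\qquad\widetilde W_{d+1}\le\widetilde W_d/(1+u).$$
Otherwise, descending from that value and using $(1+u)^m\le m$ would give $\widetilde W_m\ge m^6$, contradicting $W_m\le1$. Choose the least such $d$. For summaries admitting no such $d$, set $\Phi^z=0$. With $W=W_d$, accuracy gives
$$W\ge m^6/2,\qquad W_{d+1}\le W/(1+u)+2m^4 .$$

For $J\in\mathcal D_d$, define
$$a_J=\sqrt{\psi(S(J^-)+S(J^+))},\qquad c_J=\sqrt{\psi(S(J^-)-S(J^+))}.$$
The function $\min\{\cdot,1\}$ is concave and subadditive on $[0,\infty)$, so $\psi(v+w)+\psi(v-w)\le2\psi(v)+2\psi(w)$. Therefore
$$\sum_Ja_J^2=W,\qquad\sum_Jc_J^2\le2W_{d+1}-W\le(1-u)W+4m^4. \tag{5}$$

**Step 3: where to continue the search.** Let $\mathcal U$ be the set of $J\in\mathcal D_d$ for which $J^+$ contains a marked interval, possibly $J^+$ itself. For $J\in\mathcal U$, let $F_J$ be the leftmost inclusion-minimal marked interval in $J^+$.

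The part of $J^+$ before $F_J$ is a union of dyadic intervals of distinct lengths. These are unmarked, by the choice of $F_J$. Also, $F_J$ has depth below $m$, and both its halves are unmarked. Summing (3) over these pieces, a geometric series, gives
$$\Big|\sum_{t\in J^+,\ t<i}x_t\Big|\le50Nr_J=\frac{be_J}2\qquad(i\in F_J). \tag{6}$$

Put $w_J=\max\{a_J-e_J,0\}^2$. If $J\notin\mathcal U$, then $|S(J^+)|\le be_J/2$ by (3). Since $\sqrt\psi$ is $1/b$-Lipschitz,
$$c_J^2\ge w_J\qquad(J\notin\mathcal U). \tag{7}$$

**Step 4: the locator.** The objects $d$, $\mathcal U$ and $F_J$ depend only on $z$. For $J\in\mathcal U$ and $i\in F_J$, set
$$\Phi^z(y,i)=\frac{c_J(y)^2}{1+\sum_{K\in\mathcal U}c_K(y)^2}\ \Phi_{\log_2|F_J|,\,s-1}(y|_{F_J},i),$$
and set it to zero at all other $i$. This is a locator.

Let $y=P_ix$ with $i\in F_J$. The difference of the two half-sums of $y$ on $J$ equals the sum of $x$ on $J$ minus twice the sum in (6). Hence $c_J(y)^2\ge w_J$. Every other $c_K$ is unchanged, so the denominator is at most $2+D$, where $D=\sum_{K\in\mathcal U}c_K(x)^2$. By induction, the gain is at least
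$$\frac{\sum_{J\in\mathcal U}w_J}{2+D}\ e^{\beta(s-1-2h/m)}. \tag{8}$$

We have $w_J\ge a_J^2-2a_Je_J$, and $\sum_Ja_Je_J\le\sqrt W$ by (4) and Cauchy–Schwarz. With (7) and (5), this gives
$$\sum_{J\in\mathcal U}w_J-D\ \ge\sum_{J\in\mathcal D_d}(w_J-c_J^2)\ \ge\ uW-2\sqrt W-4m^4\ \ge\ 2+\frac{uW}2 .$$
Also $2+D\le W$ by (5). Both estimates use $W\ge m^6/2$ and $m>m_0$. The fraction in (8) is thus at least $1+u/2\ge e^{2\beta}$, which proves (2). □

**Proposition 7 (Reflection-stable walks are diffusive).** *Let $\varepsilon',\delta'\ge0$. Suppose that a random $X\in[-1,1]^T$ satisfies*
$$\Pr[P_iX\in B]\le e^{\varepsilon'}(\Pr[X\in B]+\delta')$$
*for all $i$ and $B$. With $\eta=(1+\varepsilon')/\ln T$,*
$$\mathbb E\Big|\sum_tX_t\Big|\le T^{1/2+C\sqrt{\eta\ln(2+1/\eta)}}+2T^2\delta' .$$

*Proof.* The claim is trivial for $\eta>1$, so assume $\eta\le1$. Pad $X$ with zeros to length $n=2^L$. Reflections at $i>T$ then fix $X$. Apply Lemma 6 with
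$$s=\lceil2L/m+(1+\varepsilon')/\beta\rceil,\qquad r=r_s(n),$$
so that the guaranteed gain is at least $2e^{\varepsilon'}$.

Let $p_j=\Pr[N_r(X,[n])\ge N+j]$. The hypothesis extends from events to $[0,1]$-valued functions by integrating over level sets. For $j\ge1$, apply it to
$$y\mapsto\Phi_{L,s}(y,i)\,\mathbf 1\{N_r(y,[n])\ge N+j-1\}$$
and sum over $i$. By (F1),
$$2e^{\varepsilon'}p_j\le e^{\varepsilon'}(p_{j-1}+T\delta').$$
Hence $p_j\le2^{-j}+T\delta'$. Since $N_r\le T/r$, we obtain $\mathbb EN_r\le N+1+T^2\delta'/r$. By (F2),
$$\mathbb E\Big|\sum_tX_t\Big|\le2r(N+2)+2T^2\delta' .$$
Finally,
$$\ln\frac{2r(N+2)}{\sqrt T}=O(m+s\ln m)=O\Big(m\eta+\frac{\ln m}m\Big)\ln T .$$
Choose $m=\lceil m_0+\sqrt{\ln(2+1/\eta)/\eta}\,\rceil$. □

**Reduction.** Draw the $q_t$ independently and uniformly, let $y=\mathcal M(q)$, and put $X_t=\langle q_t,y_t\rangle$. Let $q'$ be $q$ with its entries $t\ge i$ negated. Then $q'$ has the same law as $q$, and is $k$ adjacent steps away, each with $a=e^{\mathrm i\pi/k}$. Moreover $P_iX=(\langle q'_t,y_t\rangle)_t$.

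Use (P1) to replace $\mathcal M(q)$ by $\mathcal M(q')$, and average over $q$. This gives the hypothesis of Proposition 7 with $\varepsilon'=k\varepsilon$ and $\delta'=k\delta$. Since $R\le\mathbb E\sum_tX_t/T$, (1) follows. □

### A.3 Proof of Theorem 4

For a complex sequence $z$, let $P_i^\varphi z$ multiply the entries $t\ge i$ by $e^{\mathrm i\varphi}$.

**Lemma 8 (Five-way test).** *For each $h\ge0$, there is a function $\Psi_h\ge0$ such that, for all $0<\varphi\le1$ and all sequences $z$ of $5^h$ points in the closed unit disc,*
$$\operatorname{avg}_i\Psi_h(z,i)=1,\qquad\operatorname{avg}_i\sqrt{\Psi_h(P_i^\varphi z,i)}\ge(1+c\varphi)^h\,|\operatorname{avg}_tz_t|^2 .$$

*Proof.* Let $\Psi_0=1$. For $h\ge1$, split $z$ into five equal blocks with means $\mu_1,\dots,\mu_5$, and put
$$\Delta=\operatorname{Im}(\overline{\hat\mu_1}\hat\mu_3)-\operatorname{Im}(\overline{\hat\mu_3}\hat\mu_5),\qquad\lambda=10^{-4}.$$
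Give the blocks the weights $1,\ 1+\lambda\Delta,\ 1,\ 1-\lambda\Delta,\ 1$. Define $\Psi_h(z,i)$ as the weight of the block containing $i$, times $\Psi_{h-1}$ on that block. The first identity follows.

For $i$ in block $j$, the weight of that block after applying $P_i^\varphi$ is a number $1+t_j$ that does not depend on $i$. Here $t_1=t_3=t_5=0$ and $|t_j|\le2\lambda$. The weights are invariant under nonzero complex scaling, and the claim is trivial if the mean is zero. By induction, it thus suffices to show that
$$Q:=\sum_j\sqrt{1+t_j}\,|\mu_j|^2\ge5+\lambda\varphi/4\qquad\text{whenever }\operatorname{avg}_j\mu_j=1 .$$

Let $v=\sum_j|\mu_j-1|^2$, so that $\sum_j|\mu_j|^2=5+v$. If $v\ge1/400$, then $Q\ge(1-2\lambda)(5+v)\ge5+v/2$, which suffices.

If $v<1/400$, then
$$|\arg\mu_j|\le2\sqrt v\le0.1,\qquad|\Delta|\le8\sqrt v,\qquad|\mu_j|^2\in[0.9,1.2],\qquad\big||\mu_j|^2-1\big|\le3\sqrt v .$$
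A rotation starting in block 2 adds $\varphi$ to the angle from $\mu_1$ to $\mu_3$. One starting in block 4 adds $\varphi$ to the angle from $\mu_3$ to $\mu_5$. Since $\cos1.2>1/3$,
$$t_2=\lambda(\Delta+\varphi_2),\qquad t_4=\lambda(-\Delta+\varphi_4),\qquad\varphi_2,\varphi_4\in[\varphi/3,\varphi].$$
Using $\sqrt{1+t}\ge1+t/2-t^2/2$ for $|t|\le1$, we conclude that
$$Q\ge5+v+0.3\lambda\varphi-24\lambda v-3\lambda^2(64v+\varphi^2)\ge5+\lambda\varphi/4 .\qquad\square$$

**Lower bounds on the exponent.** Take a uniform input, and let $z_t$ be the orthogonal projection of $q_ty_t^{-1}$ onto $\operatorname{span}\{1,\mathrm i\}$. Then $\operatorname{Re}z_t=\langle q_t,y_t\rangle$. Left-multiplying a suffix of $q$ by $e^{\mathrm i\theta}$ preserves the law of $q$ and, for fixed $y$, acts on $z$ as $P_i^\theta$.

Put $\sigma=1-1/\alpha$. Hölder's inequality for each input, followed by Jensen's inequality over the input, gives
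$$\mathbb EF(P_i^\theta z)\le\big(e^\varepsilon\,\mathbb EF(z)^{1/\sigma}\big)^\sigma\qquad(F\ge0).$$
Iterate this $j=\lfloor\min\{\alpha/2,1/\theta\}\rfloor$ times. Then $\sigma^j\ge1/2$, and $\varphi=j\theta$ lies in $[\min\{1,\alpha\theta\}/4,\,1]$. Hence
$$\mathbb EF(P_i^\varphi z)\le e^{j\varepsilon}\big(\mathbb EF(z)^2\big)^{1/2}.$$
Pad $z$ with zeros to length $5^h\in[T,5T)$. Take $F=\sqrt{\Psi_h(\cdot,i)}$ and average over $i$. Lemma 8 and Jensen's inequality give $(1+c\varphi)^h\,\mathbb E|\operatorname{avg}_tz_t|^2\le e^{j\varepsilon}$, so
$$R\le5e^{j\varepsilon/2}(1+c\varphi)^{-h/2}.$$
This proves the first lower bound. For the second, apply (P3) with $\delta=T^{-2}$ and then Theorem 2, in which $\eta\to2k/(\alpha-1)=\Theta(1/(\alpha\theta))$.

**Independence of the budget.** Run an $(\alpha,\varepsilon_1)$-RDP mechanism with probability $p$, and otherwise output uniform noise. This multiplies the fidelity by $p$. By joint convexity of $(f,g)\mapsto\int f^\alpha g^{1-\alpha}$, the mixture satisfies
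$$e^{(\alpha-1)D_\alpha}\le1+pe^{(\alpha-1)\varepsilon_1}.$$
Consequently, for all $\varepsilon,\varepsilon_1>0$,
$$R^*(\varepsilon)\ge\min\{1,e^{(\alpha-1)\varepsilon}-1\}\ e^{-(\alpha-1)\varepsilon_1}R^*(\varepsilon_1). \tag{9}$$
Applying (9) in both directions shows that $\gamma_\pm$ do not depend on $\varepsilon$.

**Upper bounds on the exponent.** Apply (9) to Algorithm 1 with $\kappa_0=1/8$ and $\kappa=1/(320\alpha^2)$. Up to a factor independent of $T$, the resulting fidelity is at least
$$T^{-1/2}e^{L(\kappa/80-2\alpha^2\kappa^2)}=T^{-1/2}e^{L\kappa/160}.$$
Hence $\gamma_+\le1/2-c/\alpha^2$. This also gives $\gamma_+\le4\alpha\theta$ when $\alpha\theta>1$.

If $\alpha\theta\le1$, apply (9) to Lemma 10 with $\kappa=3/(\alpha\theta)$. Then $A(\kappa)\ge1-\alpha\theta/2\ge e^{-\alpha\theta}$ and $(\alpha-1)\varepsilon_1\le1.5\,\alpha\theta(L+1)$. Therefore $\gamma_+\le2.5\,\alpha\theta/\ln2\le4\alpha\theta$. □

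### A.4 Proof of Proposition 5

For (a)–(c), take independent uniform states and repeat the reduction in Appendix A.2.

(a) For each coordinate vector $e$, use $X_t=\langle q_t,e\rangle\langle y_t,e\rangle$. Rotating a suffix by a half-turn that reverses $e$ takes at most $k$ adjacent steps and reflects $X$. Sum the resulting bounds over $e$.

(b) The score equals $\operatorname{tr}(Q_tY_t^\top)/3$, where $Q_t,Y_t$ are the rotation matrices of $q_t,y_t$. Use $X_t=e^\top Q_tY_t^\top e$ and the same half-turns.

(c) Use $X_t=q_ty_t$ and $k=1$.

(d) Let $w=\lceil\pi/\omega\rceil$, and divide time into blocks of length $w$. In block $j$, make $w$ equal turns $u_j^{1/w}$, using principal roots of independent uniform $u_j\in\mathbb S^3$. Replacing $u_j$ by $-u_j$ preserves the input law, fixes the attitudes in earlier blocks, and negates those in later blocks. Moving each affected turn through $1$ achieves this in at most $k'=w\lceil2\omega/\theta\rceil$ admissible adjacent steps.

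Split the times $t>w$ into residue classes modulo $2w$. A complete block precedes the first time of each class, and one lies between any two consecutive times. So the scores $\langle q_t,y_t\rangle$ in each class satisfy Proposition 7 with $\varepsilon'=k'\varepsilon$ and $\delta'=k'\delta$. Sum over the classes. The first $w$ times contribute at most $w/T$. □

## B Supporting Results

### B.1 The vMF mean

**Lemma 9.** *For $0\le\kappa\le1/8$, we have $\kappa/6\le A(\kappa)\le\kappa$. For all $\kappa>0$, we have $A(\kappa)\ge1-3/(2\kappa)$.*

*Proof.* We have $A(0)=0$ and $A'(\kappa)=\operatorname{Var}_\kappa(\operatorname{Re}u)\le1$ for $u\sim\mathrm{vMF}(1,\kappa)$. The vMF density is at least $e^{-2\kappa}$ and the variance under the uniform law is $1/4$. Thus $A'(\kappa)\ge e^{-2\kappa}/4\ge1/6$ on $[0,1/8]$.

The variable $t=1-\operatorname{Re}u$ has density proportional to $e^{-\kappa t}\sqrt t\,\sqrt{\max\{2-t,0\}}$. This is a Gamma density of mean $3/(2\kappa)$ multiplied by a nonincreasing function, so $\mathbb Et\le3/(2\kappa)$. □

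### B.2 The ordinary tree on the sphere

The following is the mechanism of Dwork et al. (2010) and Chan et al. (2011), with vMF noise.

**Lemma 10.** *For every $\kappa>0$, there is a $\kappa\theta^2(L+1)/2$-zCDP mechanism with $R\ge A(\kappa)^{L+1}$.*

*Proof.* For each dyadic interval $(a,b]\subseteq[T]$, draw independently from $\mathrm{vMF}(q_a^{-1}q_b,\kappa)$. Let $y_t$ be the ordered product of the draws along the dyadic decomposition of $[t]$. By independence, $\mathbb Ey_t=A(\kappa)^lq_t$ for some $l\le L+1$.

A changed turn moves at most $L+1$ of the centers, each by at most $\theta$. For centers $\mu,\mu'$, direct integration, as in Anonymous (2027, Theorem 1), gives
$$(\alpha-1)D_\alpha=\ln Z(\kappa\gamma)-\ln Z(\kappa),\qquad1\le\gamma=|\alpha\mu+(1-\alpha)\mu'|\le1+\alpha(\alpha-1)\theta^2/2 .$$
Since $(\ln Z)'\le1$, each affected draw contributes at most $\alpha\kappa\theta^2/2$ to $D_\alpha$. □
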